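\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Ric}{\mathrm{Ric}}
\numberwithin{equation}{section}

\begin{document}
\title[Bottlenecks, knotting and Bakry--\'Emery curvature]{Bottlenecks, knotting and the Bakry--\'Emery curvature of Gaussian Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L_t$ be the Gaussian approximation of the Laplacian on a smooth, closed, connected submanifold $\Sigma\subset\R^N$. We ask whether the Bakry--\'Emery curvature of $L_t$ converges to the Ricci lower bound of $\Sigma$ as $t\to0$. It does away from the endpoints of bottlenecks. At a bottleneck it can be of order $-1/t$, and for generic embeddings we determine the coefficient. Topology can force divergence: the curvature lower bound tends to $-\infty$ on every knotted surface in $\R^3$ and on every generic knotted curve in $\R^3$. Conversely, every unknotted surface is isotopic to one on which the curvature of $L_t$ converges uniformly to the Gauss curvature.
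\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In \cite{AW}, Ache and Warren study the Belkin--Niyogi operator $L_t$ \cite{BN}, which approximates the Laplacian of a submanifold $\Sigma\subset\R^N$ by a Gaussian kernel in the ambient distance. They prove that $\Gamma_2(L_t,f,f)$ converges to $\Gamma_2(\Delta,f,f)$ for each fixed $f\in C^4(\Sigma)$, and they recover the Ricci tensor by taking $f$ linear. A version for point clouds is given in \cite{AW2}. The Bakry--\'Emery condition \cite{BE}, however, requires $\Gamma_2\ge K\Gamma$ for \emph{all} functions, including those that vary with $t$. In this article we ask whether the best such constant for $L_t$ converges to the best constant for $\Delta$, which is the least eigenvalue of the Ricci tensor.

The answer depends on the embedding, and even on its isotopy class. The kernel gives an exponentially small weight to a pair of distant points $x,y$. For a function supported near $y$, both $\Gamma$ and $\Gamma_2$ are then exponentially small at $x$, but their ratio need not be. What matters is whether the random walk reaches $y$ much more easily in two steps than in one. Since
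\[
|x-w|^2+|w-y|^2=|x-y|^2+2\langle w-x,w-y\rangle,
\]
an intermediate point $w$ gives an exponential gain exactly when it lies in the open ball with diameter $xy$. We call $(x,y)$ a \emph{bottleneck} if this ball misses $\Sigma$. We show that bottlenecks are the only obstruction to convergence, and we attach to each of them a constant $\Lambda(x,y)$ that depends only on the two tangent spaces and second fundamental forms. If these constants are uniformly positive, the curvature of $L_t$ converges uniformly. This is the case for convex hypersurfaces of positive mean curvature. If the embedding is generic and the least constant $\Lambda$ is negative, the curvature lower bound is asymptotic to $\Lambda/t$.

A bottleneck at which the distance has a nondegenerate local minimum always has $\Lambda<0$, and locally minimizing bottlenecks can be produced by topology. This leads to our main result: \emph{a closed connected surface in $\R^3$ is isotopic to one on which the curvature of $L_t$ stays bounded below as $t\to0$ if and only if it is unknotted.} This statement needs no genericity assumption. The degenerate cases are treated by a maximum principle.

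Let us describe the closest earlier work besides \cite{AW,AW2}. Convergence of Ollivier's curvature on random geometric graphs is proved in \cite{HLTK,ALP}, and global lower bounds in \cite{GW}. In those graphs only nearby points are joined, so bottlenecks play no role. We use the two-step formula for $\Gamma_2$ of Lin and Yau \cite{LY}, and we treat the curvature as an eigenvalue, as Cushing, Kamtue, Liu and Peyerimhoff do for graphs \cite{CKLP}. Translation invariant nonlocal operators are studied in \cite{SWZ}. Our localization is the standard one of semiclassical analysis \cite{Si}. Bottlenecks are familiar from the estimation of the reach \cite{AKC} and as critical points of the distance function \cite{ACD}. The topological argument is modeled on the theorems of Frankel \cite{Fr} and Lawson \cite{La} for minimal hypersurfaces, and shortest essential chords of knots were used by Denne and Sullivan \cite{DS}. We know of no earlier work connecting bottlenecks or knotting with the curvature of $L_t$.

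The paper is organized as follows. Section \ref{prelim} defines $\Lambda$ and states the results. Section \ref{estimates} proves the asymptotics, Section \ref{sign} gives criteria for the sign of $\Lambda$, and Section \ref{knots} contains the topological results. A Gaussian inequality and an elementary construction are deferred to Appendices \ref{appA} and \ref{appB}.

\section{Preliminaries and statement of results}\label{prelim}

Throughout, $\Sigma^d\subset\R^N$ is a smooth, closed, connected, embedded submanifold with $d\ge1$. We write $d\mu$ for its volume form, $\Delta$ for its Laplacian, $\II$ for its second fundamental form, and $\rho(x)$ for the least eigenvalue of $\Ric$ at $x$. Distances and balls are ambient unless we say otherwise. Positive constants $c,C$ may change from line to line, and $t>0$ is small.

\subsection{The curvature of $L_t$}
Let
\[
\theta_t(x)=\int_\Sigma e^{-\frac{|x-y|^2}{2t}}d\mu(y),\qquad
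p(x,y)=\frac{e^{-\frac{|x-y|^2}{2t}}}{\theta_t(x)},\qquad
L_t=\frac2t(P-I),
\]
where $Pf(x)=\int p(x,y)f(y)\,d\mu(y)$. For an operator $L$ put
\begin{align*}
\Gamma(L,f,h)&=\tfrac12\big(L(fh)-fLh-hLf\big),\\
\Gamma_2(L,f,f)&=\tfrac12L\Gamma(L,f,f)-\Gamma(L,f,Lf).
\end{align*}
We use the following expansions from \cite[Sections 2 and 3]{AW}. They hold uniformly on $\Sigma$ and for $f$ in bounded subsets of $C^\infty(\Sigma)$:
\begin{gather}
\theta_t=(2\pi t)^{d/2}(1+O(t)),\qquad L_tf=\Delta f+O(t),\label{AW1}\\
\Gamma_2(L_t,f,f)=\Ric(\nabla f,\nabla f)+|\nabla^2f|^2+O(t^{1/2}).\label{AW2}
\end{gather}

\begin{definition}
The \emph{curvature} $K_t(x)$ is the largest number $K$ such that $\Gamma_2(L_t,f,f)(x)\ge K\,\Gamma(L_t,f,f)(x)$ for all bounded measurable $f$. We put $\kappa_t=\inf_{x\in\Sigma}K_t(x)$.
\end{definition}

Formula \eqref{rayleigh} below shows that $K_t\ge-2/t$ and, by density, that smooth test functions give the same number.

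\subsection{Bottlenecks}
\begin{definition}
An ordered pair $(x,y)$ of distinct points of $\Sigma$ is a \emph{bottleneck} if $\langle w-x,w-y\rangle\ge0$ for all $w\in\Sigma$.
\end{definition}

The chord of a bottleneck is normal to $\Sigma$ at both ends. Thus $(x,y)$ is a critical point of half the squared distance on $\Sigma\times\Sigma$. The Hessian there is the quadratic form
\[
H(u,v)=\langle A_xu,u\rangle-2\langle u,Jv\rangle+\langle A_yv,v\rangle,\qquad u\in T_x\Sigma,\ v\in T_y\Sigma,
\]
where $J:T_y\Sigma\to T_x\Sigma$ is the orthogonal projection and
\[
A_x=I-\langle\II_x,y-x\rangle,\qquad A_y=I-\langle\II_y,x-y\rangle.
\]
The function $w\mapsto\langle w-x,w-y\rangle$ has Hessians $I+A_x$ at $x$ and $I+A_y$ at $y$, so these are nonnegative.

A bottleneck is \emph{simple} if this function vanishes only at $x,y$ and both $I+A_x$ and $I+A_y$ are positive definite. It is \emph{nondegenerate} if $H$ is. We call $\Sigma$ \emph{generic} if all its bottlenecks are simple and nondegenerate. This holds for a residual set of embeddings. Simplicity follows from properties (P1) and (P3) in \cite[Theorem 1.1]{ACD}, and nondegeneracy from multijet transversality (cf.\ \cite{TW}).

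Let $\gamma$ denote the standard Gaussian density on any $d$-dimensional Euclidean space. For $\zeta=(\eta,\xi)\in T_x\Sigma\times T_y\Sigma$ let
\[
F(u,v)=\langle\eta,u\rangle+\langle\xi,v\rangle+\tfrac12H(u,v),
\]
and define functions on $T_y\Sigma$ by
\[
m(v)=e^{-F(0,v)},\qquad m_1=\gamma*m,\qquad m_2(v)=\int\gamma(u)e^{-F(u,v)}du.
\]
If $I+A_x$ and $I+A_y$ are invertible, then
\begin{equation}\label{m12}
\begin{split}
m_1/m&=\det(I+A_y)^{-1/2}\exp\Big(\tfrac12\big|(I+A_y)^{-1/2}(\xi+A_yv)\big|^2\Big),\\
m_2/m&=\det(I+A_x)^{-1/2}\exp\Big(\tfrac12\big|(I+A_x)^{-1/2}(\eta-Jv)\big|^2\Big).
\end{split}
\end{equation}
Otherwise $m_1+m_2\equiv+\infty$. Put $V_\zeta=(m_1+m_2)/m$ and
\[
q_\zeta(f)=\int(V_\zeta+2)f^2m\,dv-4\iint m(v)\gamma(v-v')f(v)f(v')\,dv\,dv'.
\]

\begin{definition}
With $f$ ranging over the nonzero bounded functions of compact support, let
\[
\lambda(x,y;\zeta)=\inf_f\frac{q_\zeta(f)}{\int f^2m\,dv},\qquad \Lambda(x,y)=\inf_\zeta\lambda(x,y;\zeta).
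\]
For $E\subset\Sigma$, let $\Lambda(E)$ be the infimum of $\Lambda(x,y)$ over all bottlenecks with $x\in E$. It is $+\infty$ if there are none.
\end{definition}

In particular, $\Lambda(x,y)=+\infty$ if $I+A_x$ or $I+A_y$ is singular.

\subsection{Statement of results}

\begin{theorem}\label{main}
\begin{enumerate}
\item If $E\subset\Sigma$ is compact and $\Lambda(E)>0$, then for small $t$
\[
\sup_{x\in E}|K_t(x)-\rho(x)|\le Ct^{1/2}.
\]
\item We always have $\liminf_{t\to0}t\kappa_t\ge\min\{0,\Lambda(\Sigma)\}$. If $\Sigma$ is generic, then
\[
\lim_{t\to0}t\kappa_t=\min\{0,\Lambda(\Sigma)\}.
\]
\end{enumerate}
\end{theorem}

In particular $K_t(x)\to\rho(x)$ whenever $x$ is not the endpoint of a bottleneck. Theorem \ref{main} is proved in Section \ref{estimates}. The next two statements are proved in Section \ref{sign}.

\begin{theorem}\label{signs}
Let $(x,y)$ be a bottleneck.
\begin{enumerate}
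\item Suppose there is a linear isometry $O:T_y\Sigma\to T_x\Sigma$ such that $H(Ou,u)\le0$ for all $u$, and $H(Ou,u)\le-\delta<0$ for some unit vector $u$. Then $\Lambda(x,y)\ge c>0$, where $c$ depends only on $d$, $\delta$ and an upper bound for $\|H\|$.
\item If $H$ is positive definite, then
\[
\lambda(x,y;0)\le\det(I+A_x-JA_y^{-1}J^*)^{-1/2}-1<0.
\]
\item If $N=d+1$, $H\ge0$, and $\II_x,\II_y$ are not both zero, then $\lambda(x,y;0)<0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{examples}
On a convex hypersurface of positive mean curvature, $K_t=\rho+O(t^{1/2})$ uniformly. On the other hand, every closed connected Riemannian manifold has an isometric embedding in some Euclidean space for which $\limsup_{t\to0}t\kappa_t<0$.
\end{corollary}

Thus $\kappa_t\to d-1$ on the unit sphere $S^d\subset\R^{d+1}$, while $\kappa_t\le-c/t$ on a suitably bent isometric copy of it.

The remaining results are proved in Section \ref{knots}.

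\begin{theorem}\label{frankel}
Let $\Sigma\subset\R^{d+1}$ be a hypersurface and let $\Omega$ be the closure of a component of its complement. If $\pi_1(\Sigma)\to\pi_1(\Omega)$ is not surjective, then $\kappa_t\to-\infty$ as $t\to0$.
\end{theorem}

A closed connected surface in $\R^3$ is \emph{unknotted} if it is isotopic to the boundary of a thickened planar disc with holes. Otherwise it is \emph{knotted}.

\begin{theorem}\label{surfaces}
Let $\Sigma\subset\R^3$ be a surface. If $\Sigma$ is knotted, then $\kappa_t\to-\infty$. If $\Sigma$ is unknotted, then it is isotopic to a surface on which $K_t$ converges uniformly to the Gauss curvature.
\end{theorem}

\begin{theorem}\label{curves}
Let $\Sigma\subset\R^3$ be a nontrivial knot whose bottlenecks are nondegenerate. Then $\limsup_{t\to0}t\kappa_t<0$.
\end{theorem}

\begin{remark}
Replacing $\mu$ by the empirical measure of $n$ points gives the Gaussian graph Laplacian of a point cloud. Suppose that $t$ is fixed and that the empirical measures converge weakly to the normalized volume. Then $\Gamma$ and $\Gamma_2$ of each continuous function converge uniformly. Hence the curvature lower bounds of the graphs have upper limit at most $\kappa_t$, and the divergence results above cannot be repaired by taking more samples.
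\end{remark}

\begin{remark}
We do not determine the limit of $K_t$ in the borderline case $\Lambda(E)=0$. We also do not know whether $\kappa_t\to-\infty$ for knots with degenerate bottlenecks.
\end{remark}

\section{Curvature estimates}\label{estimates}

\subsection{The two-step form}
Fix $x\in\Sigma$. Let $Y,Z$ be the first two steps of the Markov chain with kernel $p$ started at $x$, and let $p_2(x,\cdot)$ be the density of $Z$. By \eqref{AW1}, the $k$-th moment of the length of a step is at most $C_kt^{k/2}$, uniformly in the starting point. Put
\begin{gather*}
\|f\|_Y^2=\E f(Y)^2,\qquad \|f\|_Z^2=\E f(Z)^2,\\
Q_0(f)=\E\big(f(Z)-2f(Y)\big)^2-2\|f\|_Y^2=\|f\|_Z^2+2\|f\|_Y^2-4\,\E f(Y)f(Z),\\
Q(f)=Q_0(f)+2\big(\E f(Y)\big)^2.
\end{gather*}
If $f(x)=0$, expanding the definitions gives $\Gamma(L_t,f,f)(x)=\|f\|_Y^2/t$ and $\Gamma_2(L_t,f,f)(x)=Q(f)/t^2$, as in \cite{LY}. Adding a constant to $f$ does not change $\Gamma$ or $\Gamma_2$, and the value at the single point $x$ does not affect $Q$ or $\|\cdot\|_Y$. Therefore
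\begin{equation}\label{rayleigh}
tK_t(x)=\inf_f\frac{Q(f)}{\|f\|_Y^2}.
\end{equation}

The main role is played by the potential
\begin{equation}\label{V}
V(z)=\frac{p_2(x,z)}{p(x,z)}=\int_\Sigma\exp\Big(-\frac{\langle w-x,w-z\rangle}{t}\Big)\frac{d\mu(w)}{\theta_t(w)}.
\end{equation}
Since $(a-2b)^2\ge\frac12a^2-4b^2$, we have
\begin{equation}\label{coercive}
Q_0(f)\ge\tfrac12\|f\|_Z^2-6\|f\|_Y^2=\int\big(\tfrac12V-6\big)f^2\,p(x,\cdot)\,d\mu.
\end{equation}
Let $\zeta_t(x,z)=(\eta,\xi)$, where $\sqrt t\,\eta$ is the projection of $x-z$ to $T_x\Sigma$ and $\sqrt t\,\xi$ is the projection of $z-x$ to $T_z\Sigma$. For $w=\exp_z(\sqrt t\,u)$ with $|u|\le1$, the exponent in \eqref{V} is $-\langle\xi,u\rangle+O(1)$. For $w=\exp_x(\sqrt t\,u)$ it is $-\langle\eta,u\rangle+O(1)$. Hence
\begin{equation}\label{Vlower}
V(z)\ge c\,e^{|\zeta_t(x,z)|/4},\qquad\text{and in particular}\quad\|f\|_Y\le C\|f\|_Z.
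\end{equation}

\begin{lemma}\label{ims}
Suppose that $\sum_j\chi_j^2=1$ and $\sum_j(\chi_j(y)-\chi_j(z))^2\le C|y-z|^2/(R^2t)$. Then
\[
\Big|Q_0(f)-\sum_jQ_0(\chi_jf)\Big|\le CR^{-2}\|f\|_Z^2.
\]
\end{lemma}

\begin{proof}
The difference equals $-2\,\E\big[f(Y)f(Z)\sum_j(\chi_j(Y)-\chi_j(Z))^2\big]$. Apply the Cauchy--Schwarz inequality, the bound $\E[\,|Z-Y|^4\mid Y]\le Ct^2$, and \eqref{Vlower}.
\end{proof}

\subsection{Rescaling at a bottleneck}
In the next lemma we identify nearby tangent spaces by smooth orthonormal frames. The forms and norms are those with base point $x_n$ and scale $t_n$.

\begin{lemma}\label{blowup}
Let $t_n\to0$, let $(x_n,z_n)$ converge to a bottleneck $(x,y)$, and suppose that $\zeta_{t_n}(x_n,z_n)\to\zeta$. Let $f_n$ be nonzero bounded functions supported in a fixed ball of $T_y\Sigma$. Define $g_n(\exp_{z_n}(\sqrt{t_n}\,v))=f_n(v)$, and $g_n=0$ elsewhere. Then
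\[
\liminf_{n\to\infty}\frac{Q_0(g_n)}{\|g_n\|_Y^2}\ge\lambda(x,y;\zeta).
\]
If moreover $(x,y)$ is simple, $|x_n-x|+|z_n-y|=O(\sqrt{t_n})$, and $f_n=f$ is fixed, then $Q(g_n)/\|g_n\|_Y^2\to q_\zeta(f)/\int f^2m$.
\end{lemma}

\begin{proof}
We write $t$ for $t_n$, and put $x(u)=\exp_{x_n}(\sqrt t\,u)$ and $z(v)=\exp_{z_n}(\sqrt t\,v)$. By Taylor's formula,
\[
\frac{|x(u)-z(v)|^2-|x_n-z_n|^2}{2t}\longrightarrow F(u,v)
\]
locally uniformly. With $N_n=t^{d/2}p(x_n,z_n)$, it follows from \eqref{AW1} that
\begin{align*}
p(x_n,z(v))\,d\mu&=(1+o(1))N_n\,m(v)\,dv,\\
p(z(v),z(v'))\,d\mu&=(1+o(1))\gamma(v-v')\,dv',
\end{align*}
again locally uniformly. So after division by $N_n$, the quantities $\|g_n\|_Y^2$ and $\E g_n(Y)g_n(Z)$ agree with the corresponding terms of the model up to $o(1)\int f_n^2m$.

It remains to treat $\|g_n\|_Z^2=\int Vg_n^2\,p(x_n,\cdot)\,d\mu$. In the integral \eqref{V} for $V(z(v))$, consider the regions $w=z(v+u)$ and $w=x(u)$ with $|u|\le S$. They are disjoint for large $n$. Their total contribution converges, locally uniformly in $v$, to
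\[
V^S(v)=\int_{|u|\le S}\gamma(u)\Big(e^{F(0,v)-F(0,v+u)}+e^{F(0,v)-F(u,v)}\Big)du.
\]
As $S\to\infty$, $V^S$ increases to $V_\zeta$, which is either continuous or identically $+\infty$. In both cases the convergence is locally uniform, by Dini's theorem. The rest of the integral \eqref{V} is nonnegative, so the first assertion follows.

Now assume the further hypotheses, and let $r(w)=\min\{|w-x|,|w-y|\}$. Simplicity gives $\langle w-x,w-y\rangle\ge c\,r(w)^2$. For bounded $v$, the points $x_n$ and $z(v)$ lie within $O(\sqrt t)$ of $x$ and $y$. Since $x-y$ is normal at both ends, $\langle x_n-x,x-y\rangle$ and $\langle z(v)-y,x-y\rangle$ are $O(t)$. Therefore
\[
\langle w-x_n,w-z(v)\rangle\ge c\,r(w)^2-C\sqrt t\,r(w)-Ct.
\]
The part of \eqref{V} omitted above thus tends to zero as $S\to\infty$, uniformly in $n$, and $V(z(v))\to V_\zeta(v)$ locally uniformly. Finally,
\[
(\E g_n(Y))^2\le\|g_n\|_Y^2\,\mathbb P(g_n(Y)\ne0)=o(1)\|g_n\|_Y^2. \qedhere
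\]
\end{proof}

\begin{corollary}\label{upper}
If $(x,y)$ is a simple bottleneck, then
\[
\limsup_{t\to0}tK_t(x)\le\lambda(x,y;0).
\]
If it is also nondegenerate, then $\limsup_{t\to0}t\kappa_t\le\Lambda(x,y)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{blowup} and \eqref{rayleigh} with $x_n=\exp_x(\sqrt{t_n}\,u_0)$ and $z_n=\exp_y(\sqrt{t_n}\,v_0)$. Then $\zeta$ is the gradient of $\frac12H$ at $(u_0,v_0)$. The choice $u_0=v_0=0$ gives the first claim. If $H$ is nondegenerate, every $\zeta$ arises in this way.
\end{proof}

\subsection{Functions that vanish near the base point}

\begin{lemma}\label{far}
Let $E\subset\Sigma$ be compact and let $\lambda<\Lambda(E)$. There are $c,S_0,t_0>0$ such that
\[
Q_0(g)\ge\lambda\|g\|_Y^2+c\|g\|_Z^2
\]
whenever $x\in E$, $t<t_0$ and $g=0$ on $B(x,S_0\sqrt t)$.
\end{lemma}

\begin{proof}
Fix $\lambda'$ with $\lambda<\lambda'<\Lambda(E)$. We claim that for each $R$ there are $S_0,t_0$ such that $Q_0(g)\ge\lambda'\|g\|_Y^2$, provided that in addition $\{g\neq0\}$ has diameter at most $R\sqrt t$.

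Otherwise there are counterexamples $g_n$ with $t_n\to0$ and $x_n\to x\in E$, vanishing on $B(x_n,n\sqrt{t_n})$. By \eqref{coercive} there are points $z_n$ with $g_n(z_n)\ne0$ and $V(z_n)\le2\lambda'+12$. By \eqref{Vlower} we may assume that $z_n\to y$ and $\zeta_{t_n}(x_n,z_n)\to\zeta$.

If $y=x$, then for large $n$ the tangential part of $z_n-x_n$ has length at least $\frac12|z_n-x_n|$. This gives $|\zeta_{t_n}|\ge n/2$, which is impossible. So $y\ne x$. If $\langle w-x,w-y\rangle<0$ for some $w\in\Sigma$, then a fixed neighborhood of $w$ in \eqref{V} gives $V(z_n)\to\infty$, which is also impossible. So $(x,y)$ is a bottleneck, and Lemma \ref{blowup} yields $\lambda'\ge\Lambda(x,y)$. This contradiction proves the claim.

Take a convex combination of the claim and \eqref{coercive}, with a small weight $\vartheta$ on the latter. For the same functions we obtain
\[
Q_0(g)\ge\lambda\|g\|_Y^2+\tfrac\vartheta2\|g\|_Z^2,
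\]
where $\vartheta>0$ depends only on $\lambda$ and $\lambda'$. For general $g$, use a partition $\sum_j\chi_j^2=1$ of $\R^N$ made of lattice translates of one smooth bump of diameter $R\sqrt t$. Choose $R$ so large that the error in Lemma \ref{ims} is at most $\frac\vartheta4\|g\|_Z^2$, and sum over $j$.
\end{proof}

\subsection{Linear functions}
For $a\in T_x\Sigma$ let $h_a(y)=\langle a,y-x\rangle$ and $\ell_a=h_a/\sqrt t$. The Hessian of $h_a$ on $\Sigma$ vanishes at $x$. Applying \eqref{AW1} to $h_a^2$ and \eqref{AW2} to $h_a$, we get
\begin{equation}\label{linear}
\begin{gathered}
\|\ell_a\|_Y^2=(1+O(t))|a|^2,\qquad\|\ell_a\|_Z^2=(2+O(t))|a|^2,\\
Q(\ell_a)=t\,\Ric(a,a)+O(t^{3/2})|a|^2.
\end{gathered}
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{\ell_a:a\in T_x\Sigma\}$ for the norm $\|\cdot\|_Z$.

\begin{proposition}\label{garding}
Let $E$ be compact, and suppose that $\lambda<\Lambda(E)$ and $\lambda\le0$. There is $c>0$ with the following property. For every $\varepsilon>0$, all sufficiently small $t$, all $x\in E$ and all $f$,
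\[
Q(f)\ge\lambda\|f\|_Y^2+c\|f-\Pi f\|_Z^2-\varepsilon\|f\|_Z^2.
\]
\end{proposition}

\begin{proof}
Let $S\ge S_0$. Choose $\chi_0^2+\chi_1^2=1$, with Lipschitz constants at most $C/(S\sqrt t)$, such that $\chi_0=1$ on $B(x,S\sqrt t)$ and $\chi_0=0$ outside $B(x,2S\sqrt t)$. The fourth moment bounds, the Cauchy--Schwarz inequality and \eqref{linear} give
\[
\big|\E[(1-\chi_0)f](Y)\big|\le CS^{-2}\|f\|_Y,\qquad\|\Pi((1-\chi_0)f)\|_Z\le CS^{-1}\|f\|_Z.
\]
By the first of these and Lemma \ref{ims},
\begin{equation}\label{split}
Q(f)\ge Q(\chi_0f)+Q_0(\chi_1f)-CS^{-2}\|f\|_Z^2.
\end{equation}

Use the coordinates $\exp_x(\sqrt t\,v)$ on the support of $\chi_0$, with $S$ fixed. Up to factors $1+o(1)$, the densities of $Y$, of $Z$ and of $(Y,Z)$ are $\gamma$, $\gamma*\gamma$ and $\gamma(v)\gamma(v'-v)$. For $Z$ this uses the fact that the region $|Y-x|>R\sqrt t$ contributes at most $CR^{-4}$ to the rescaled density. Also $\ell_a=\langle a,v\rangle+o(1)|a|$ there. So $Q(\chi_0f)$, $\|\chi_0f\|_Z^2$ and $\|\Pi(\chi_0f)\|_Z^2$ differ from their Euclidean counterparts by $o(1)\|f\|_Z^2$, uniformly in $x$. Lemma \ref{hermite} now gives
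\[
Q(\chi_0f)\ge c\big(\|\chi_0f\|_Z^2-\|\Pi(\chi_0f)\|_Z^2\big)-o(1)\|f\|_Z^2,
\]
with $c$ independent of $S$.

Insert this in \eqref{split} and apply Lemma \ref{far} to $\chi_1f$. Decreasing $c$ if necessary, we obtain
\[
Q(f)\ge\lambda\|f\|_Y^2+c\big(\|f\|_Z^2-\|\Pi f\|_Z^2\big)-(CS^{-1}+o(1))\|f\|_Z^2.
\]
Choose $S$ large and then $t$ small.
\end{proof}

We write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$.

\begin{lemma}\label{quasimode}
For all $g$ we have $|Q(\ell_a,g)|\le Ct|a|\,\|g\|_Z$.
\end{lemma}

\begin{proof}
Let $|a|=1$ and $b=P\ell_a-\ell_a$. Polarization gives
\[
Q(\ell_a,g)=\E\big[g(Z)(\ell_a(Z)-2\ell_a(Y))\big]-2\,\E\big[g(Y)(b(Y)-b(x))\big].
\]
By \eqref{AW1}, $b=\frac12\sqrt t\,\Delta h_a+O(t^{3/2})$, and $|\Delta h_a(y)|\le C|y-x|$. So the second term is $O(t)\|g\|_Y$.

For the first term, let the superscripts $T$ and $\perp$ denote tangential and normal parts at $Y$. Given $Z$, the density of $Y$ has logarithmic gradient $(x+Z-2Y)^T/t-\nabla\log\theta_t$. Integrating by parts against $\nabla h_a=a^T$ gives
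\[
\E\Big[\Delta h_a(Y)+t^{-1}\langle a^T,x+Z-2Y\rangle-\langle a^T,\nabla\log\theta_t(Y)\rangle\,\Big|\,Z\Big]=0.
\]
Since $\ell_a(Z)-2\ell_a(Y)=t^{-1/2}\langle a,x+Z-2Y\rangle$, this random variable has the same conditional expectation given $Z$ as
\begin{equation}\label{stein}
t^{-1/2}\langle a^\perp,x+Z-2Y\rangle-\sqrt t\,\Delta h_a(Y)+\sqrt t\,\langle a^T,\nabla\log\theta_t(Y)\rangle.
\end{equation}
We have $|a^\perp|\le C|Y-x|$ and $|(x+Z-2Y)^\perp|\le C(|Y-x|^2+|Z-Y|^2)$. If $\iota$ is the position vector, then $\nabla\log\theta_t=\frac12(L_t\iota)^T=O(t)$, because $\Delta\iota$ is normal. Hence \eqref{stein} has $L^2$ norm $O(t)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{rayleigh} and \eqref{linear}, $K_t\le\rho+Ct^{1/2}$ on all of $\Sigma$.

(1) Write $f=\ell_a+g$ with $\Pi g=0$. Proposition \ref{garding} with $\lambda=0$ and $\varepsilon$ small gives $Q(g)\ge c\|g\|_Z^2$. By \eqref{linear}, \eqref{Vlower} and Lemma \ref{quasimode},
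\begin{align*}
Q(f)-t\rho(x)\|f\|_Y^2&\ge-Ct^{3/2}|a|^2-Ct|a|\,\|g\|_Z+(c-Ct)\|g\|_Z^2\\
&\ge-Ct^{3/2}|a|^2+\tfrac c2\|g\|_Z^2.
\end{align*}
Since $|a|^2\le C(\|f\|_Y^2+\|g\|_Z^2)$, the right side is at least $-Ct^{3/2}\|f\|_Y^2$ for small $t$. Thus $K_t\ge\rho-Ct^{1/2}$ on $E$.

(2) Let $\lambda<\min\{0,\Lambda(\Sigma)\}$ and $\varepsilon>0$. By \eqref{coercive}, $\|f\|_Z^2\le2Q(f)+12\|f\|_Y^2$. So Proposition \ref{garding} gives
\[
(1+2\varepsilon)Q(f)\ge(\lambda-12\varepsilon)\|f\|_Y^2
\]
for small $t$, uniformly in $x$. This proves the lower bound. The upper bound for generic $\Sigma$ follows from the first line of the proof and Corollary \ref{upper}.
\end{proof}

\section{The sign of the bottleneck constant}\label{sign}

\begin{proof}[Proof of Theorem \ref{signs}]
(1) We may assume that $V_\zeta$ is finite. We compare a step $u$ near $y$ with the step $Ou$ near $x$, in the manner of the classical parallel coupling. Put
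\[
r(u,v)=F(0,v)-F(Ou,v+u)=-\tfrac12H(Ou,u)-\langle b(v),u\rangle,
\]
where $b(v)=O^*(\eta-Jv)+\xi+A_yv$. A change of variables gives
\begin{align*}
q_\zeta(f)=\iint\gamma(u)m(v)\Big[&\big(f(v+u)-2f(v)\big)^2\\
&+e^{r(u,v)}f(v+u)^2-2f(v)^2\Big]du\,dv.
\end{align*}
Minimizing the bracket over the value $f(v+u)$ shows that it is at least $2f(v)^2\tanh(r/2)$. Averaging over $u$ and $-u$, we find $q_\zeta(f)\ge\int\omega f^2m$, where
\[
\omega(v)=2\int\frac{\sinh(-\frac12H(Ou,u))}{\cosh(\frac12H(Ou,u))+\cosh\langle b(v),u\rangle}\,\gamma(u)\,du>0.
\]
By \eqref{m12}, $|b(v)|$ is bounded on $\{V_\zeta\le14\}$ in terms of $d$ and $\|H\|$ only. So $\omega\ge c_0>0$ on that set, with $c_0$ depending only on $d$, $\delta$ and the bound for $\|H\|$. As in \eqref{coercive}, we also have $q_\zeta(f)\ge\int(\frac12V_\zeta-6)f^2m$. Combine the two inequalities, giving the second the weight $c_0/(7+c_0)$. The result is $\lambda(x,y;\zeta)\ge c_0/(7+c_0)$ for every $\zeta$.

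(2) Take $\zeta=0$. We first assume only that $H\ge0$ and $A_y>0$, so that $\Delta_H=A_x-JA_y^{-1}J^*\ge0$. Integrating first in $v$ gives
\[
\int m_1=\int m<\infty,\qquad\int m_2=\det(I+\Delta_H)^{-1/2}\int m.
\]
By dominated convergence, all bounded functions may then be used to bound $\lambda(x,y;0)$ from above. The constant function gives
\[
q_0(1)=\int m_2-\int m=\big(\det(I+\Delta_H)^{-1/2}-1\big)\int m.
\]
This is negative unless $\Delta_H=0$. If $H>0$, then $\Delta_H>0$, which proves (2).

(3) Here $T_x\Sigma=T_y\Sigma$ and $J=I$, so $H\ge0$ implies $A_y>0$. By the preceding paragraph, we only need to consider $A_x=A_y^{-1}$, where $q_0(1)=0$. If $q_0$ were nonnegative, its first variation at $1$ would vanish. This variation, in the direction $g$, is $2\int g\,(m_2-m_1)$. By \eqref{m12}, $m_1=m_2$ implies
\[
A_y^2(I+A_y)^{-1}=(I+A_x)^{-1}=A_y(I+A_y)^{-1}.
\]
Thus $A_x=A_y=I$, that is, $\II_x=\II_y=0$.
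\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
Let $\Sigma$ be convex, and let $k\ge0$ be its scalar second fundamental form for the inward normal. At a bottleneck, $H(u,u)=-|x-y|(k_x+k_y)(u,u)$. The length $|x-y|$ is at least the minimal width of $\Sigma$, and the trace of $k$ is bounded below by a positive constant. Theorem \ref{signs}(1) with $O=I$ gives $\Lambda(\Sigma)>0$, and Theorem \ref{main}(1) applies.

For the second statement, start with any isometric embedding in $\R\times\R^{N-1}$, given by Nash's theorem. We may assume that its diameter $D$ is attained at $x=(0,0)$ and $y=(D,0)$. Every point $w=(s,w')$ of the image satisfies
\begin{equation}\label{lens}
|w-x|^2\le2Ds,\qquad|w-y|^2\le2D(D-s).
\end{equation}
Compose with $\Phi(s,w')=(re^{is/r},w')\in\mathbb C\times\R^{N-1}$, where $D/r=4\pi/3$. This is again an isometric embedding.

By the inscribed angle theorem, $\langle\Phi w-\Phi x,\Phi w-\Phi y\rangle>0$ for $0<s<D$. By \eqref{lens}, the only other points are $x$ and $y$. For $w_1$ near $x$ and $w_2$ near $y$,
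\[
|\Phi w_1-\Phi w_2|\ge2r\sin\Big(\frac\pi3+\frac{s_1+D-s_2}{2r}\Big),
\]
with equality at $(x,y)$. Together with \eqref{lens}, this shows that $(\Phi x,\Phi y)$ is a simple bottleneck with $H>0$. Apply Theorem \ref{signs}(2) and Corollary \ref{upper}.
\end{proof}

\section{Knotted and unknotted submanifolds}\label{knots}

\subsection{Shortest essential chords}
Let $\Omega$ be the closure of a component of the complement of a closed connected hypersurface. A path in $\Omega$ with endpoints on $\partial\Omega$ is \emph{essential} if it is not homotopic in $\Omega$, with fixed endpoints, to a path in $\partial\Omega$. Essential paths exist if $\pi_1(\partial\Omega)\to\pi_1(\Omega)$ is not surjective. Being essential is preserved by homotopies whose endpoints move in $\partial\Omega$. If a concatenation of two paths with endpoints on $\partial\Omega$ is essential, then so is one of the two.

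\begin{lemma}\label{chord}
If essential paths exist, their lengths have a positive minimum $\ell$, and the set of minimizers is compact. Each minimizer is a segment $xy$ such that the closed ball with diameter $xy$ lies in $\Omega$ and meets $\partial\Omega$ only at $x,y$. For $x',y'\in\partial\Omega$ near $x,y$, the segment $x'y'$ is essential. In particular $(x,y)$ is a simple bottleneck of $\partial\Omega$ with $H\ge0$.
\end{lemma}

\begin{proof}
Short paths lie in a collar of $\partial\Omega$, so the infimum $\ell$ is positive. Uniformly close paths are homotopic with endpoints moving in $\partial\Omega$. So existence and compactness follow from the Arzel\`a--Ascoli theorem. A minimizer meets $\partial\Omega$ only at its ends, since otherwise a shorter piece of it would be essential. It is therefore a segment $xy$.

Let $o$ be its midpoint, and let $w$ be any nearest point of $\partial\Omega$ to $o$. The broken paths $xow$ and $woy$ lie in $\Omega$, and one of them is essential. Both have length $\ell/2+|o-w|\le\ell$. Hence $|o-w|=\ell/2$, and the essential one is a minimizer, thus a segment. This forces $w\in\{x,y\}$ and proves the statement about the ball.

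It follows that $xy$ is normal to $\partial\Omega$. Nearby chords therefore lie in $\Omega$ and are essential, so they have length at least $\ell$. This gives $H\ge0$, and hence $I+A_x>0$ and $I+A_y>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curves}]
Let $\Omega$ be the complement of a thin open tube of radius $\delta$ about $\Sigma$. If $\pi_1(\partial\Omega)\to\pi_1(\Omega)$ were surjective, the knot group would be abelian, and the knot would be trivial by \cite{Pa}. So Lemma \ref{chord} gives a segment of length $\ell$ normal to the tube. Extend it by $\delta$ at each end to a chord $xy$ of $\Sigma$.

If $w\in\Sigma$ lies in the closed ball with diameter $xy$, then the closed $\delta$-ball about $w$ meets the ball of Lemma \ref{chord}. It can do so only at an end of the segment, so $w\in\{x,y\}$. Every chord of $\Sigma$ near $xy$ crosses $\partial\Omega$ near the two ends of the segment, and hence has length at least $\ell+2\delta$. Thus $(x,y)$ is a simple bottleneck with $H\ge0$. By nondegeneracy $H>0$. Apply Theorem \ref{signs}(2) and Corollary \ref{upper}.
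\end{proof}

\subsection{A maximum principle}
For hypersurfaces, Theorem \ref{signs}(3) leaves open only the case in which both ends of the chord are flat points. We treat it by applying a Hopf-type barrier to the probability of jumping across the chord.

\begin{proof}[Proof of Theorem \ref{frankel}]
Let $\mathcal T\subset\Sigma$ be the compact set of endpoints of shortest essential segments in $\Omega$, and let $\ell$ be their length. If $\II\neq0$ at some point of $\mathcal T$, then $\limsup t\kappa_t<0$ by Lemma \ref{chord}, Theorem \ref{signs}(3) and Corollary \ref{upper}. So we assume that $\II=0$ on $\mathcal T$. Then $\mathcal T\ne\Sigma$, because $\Sigma$ is closed.

Choose $x_0\notin\mathcal T$ close to $\mathcal T$, and let $x_1\in\mathcal T$ be nearest to $x_0$ in the geodesic distance $d_\Sigma$. The function $h=d_\Sigma(\cdot,x_0)-d_\Sigma(x_1,x_0)$ is smooth near $x_1$ and satisfies
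\[
h(x_1)=0,\qquad|\nabla h(x_1)|=1,\qquad h\ge0\ \text{on }\mathcal T.
\]
Let $x_1y_1$ be a shortest essential segment.

\smallskip
\emph{Step 1: the jump probability.}
We have $A_{y_1}=I$. Choose disjoint open neighborhoods $W_0$ of $x_1$ and $U_0$ of $y_1$ such that all chords from $W_0$ to $U_0$ are essential, and $|x_1-y|>\ell$ on $U_0\setminus\{y_1\}$. Put $G(w,z)=|x_1-w|^2+|w-z|^2$. By simplicity, $G(\cdot,y_1)>\ell^2$ on the compact set $\Sigma\setminus(W_0\cup U_0)$. So there is a small open geodesic ball $U$ about $y_1$, with $\overline U\subset U_0$, such that $G>\ell^2$ on $(\Sigma\setminus(W_0\cup U_0))\times\overline U$. With the properties of $W_0$ and $U_0$, this gives
\begin{equation}\label{G}
G>\ell^2\quad\text{on }(\Sigma\setminus\{x_1,y_1\})\times\overline U\ \text{ and on }\ \overline U\times(\Sigma\setminus U).
\end{equation}

For $x$ near $x_1$, the function $\frac12|x-\cdot|^2$ has a unique minimum on $\overline U$. It is interior and nondegenerate. Write its value as $\frac12\ell^2+\psi(x)$. Then $\psi$ is continuous, $\psi\ge0$, $\psi(x_1)=0$, and $\psi$ vanishes only on $\mathcal T$. Let $u_t=P\mathbf 1_U$. Laplace's method and \eqref{AW1} give
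\begin{equation}\label{laplace}
u_t(x)=e^{-\ell^2/2t}\,e^{-\psi(x)/t}\,(a(x)+o(1))
\end{equation}
uniformly near $x_1$, where $a$ is smooth and positive.

\smallskip
\emph{Step 2: the barrier.}
Fix $M>0$. Let $W\subset W_0$ be a small closed geodesic ball about $x_1$ on which $h$ is smooth, $M|h|\le1$, and \eqref{laplace} holds. Let $\phi$ be a smooth positive function on $\Sigma$ such that
\[
\phi=a\exp\big(h-Mh^2+|\cdot-x_1|^2\big)\quad\text{on }W.
\]
Then $\phi(x_1)=a(x_1)$, and $\phi>a$ on $\mathcal T\cap W\setminus\{x_1\}$. Moreover
\[
\frac{\Delta\phi}{\phi}(x_1)=C_0-2M,
\]
with $C_0$ independent of $M$.

Let $x_t$ maximize $u_t/\phi$ on $W$. By \eqref{laplace}, $e^{\ell^2/2t}u_t/\phi$ tends to $1$ at $x_1$. Its upper limit along any sequence converging to another point of $W$ is less than $1$. Hence $x_t\to x_1$, and $u:=u_t(x_t)$ is comparable to $e^{-\ell^2/2t}$.

\smallskip
\emph{Step 3: the test function.}
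Take $f=\mathbf 1_U$ with base point $x_t$. Then $\|f\|_Y^2=u$ and
\[
Q(f)=Pu_t(x_t)+2u+2u^2-4\,\mathbb P(Y\in U,\,Z\in U).
\]
Since $x_t\to x_1$, \eqref{G} and compactness show that the events $\{Y\notin W\cup U,\ Z\in U\}$ and $\{Y\in U,\ Z\notin U\}$ have probability $O(e^{-c/t})\,u$. The second bound gives
\[
\mathbb P(Y\in U,\,Z\in U)=u-O(e^{-c/t})\,u.
\]
Now use the first bound, together with $u_t\le u\,\phi/\phi(x_t)$ on $W$ and $u_t\le1$ on $U$. We get
\[
Pu_t(x_t)\le u\,\frac{P\phi(x_t)}{\phi(x_t)}+u+O(e^{-c/t})\,u.
\]
Therefore, by \eqref{rayleigh} and \eqref{AW1},
\[
K_t(x_t)\le\frac{P\phi(x_t)-\phi(x_t)}{t\,\phi(x_t)}+o(1)\longrightarrow\frac{C_0}2-M.
\]
As $M$ is arbitrary, $\kappa_t\to-\infty$.
\end{proof}

\subsection{Surfaces in $\R^3$}
We use the following classical fact. Suppose that the fundamental group of a closed connected surface in $S^3$ surjects onto that of each side. Then both sides are handlebodies (see \cite{La}), and the surface is unknotted by Waldhausen's theorem \cite{Wa}.

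\begin{proof}[Proof of Theorem \ref{surfaces}]
Adding the point at infinity does not change the fundamental group of the unbounded side. So the first statement follows from the fact above and Theorem \ref{frankel}.

For the second statement, it suffices to construct one unknotted surface of each genus $g$ with $\Lambda(\Sigma)>0$, by Theorem \ref{main}(1). Let $D\subset\R^2$ be an open round disc with $g$ disjoint closed round discs removed from its interior. Let $\varphi$ be the function of Lemma \ref{profile}, and put
\[
\Sigma=\{(x,s)\in\overline D\times\R:\ s^2=\varepsilon\varphi(x)\}.
\]
This is a smooth unknotted surface of genus $g$, with outward normal $n=(-\varepsilon\nabla\varphi,2s)$. We classify its bottlenecks for small $\varepsilon$.

Let $X=(x,s)$ and $X'=(x',s')$ form a bottleneck. Then $X'-X=\tau n(X)$ and $X-X'=\tau'n(X')$. The numbers $\tau,\tau'$ are both positive if the open ball with diameter $XX'$ lies outside $\Sigma$, and both negative if it lies inside. The last coordinates give
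\begin{equation}\label{heights}
s'=(1+2\tau)s,\qquad s=(1+2\tau')s'.
\end{equation}

If the ball lies outside, \eqref{heights} forces $s=s'=0$. The chord then lies in the plane, outside $D$, and is normal to $\partial D$. So it is a diameter of one of the holes. The whole boundary circle of this hole lies on the sphere with diameter $XX'$. Thus $I+A_X$ is singular and $\Lambda(X,X')=+\infty$.

Suppose that the ball lies inside. Its diameter is then at most $2\sqrt{\varepsilon\max\varphi}$. If $s=0$ or $s'=0$, then both vanish, and $xx'$ is a double normal of $\partial D$. Its length is bounded below independently of $\varepsilon$, so this is impossible for small $\varepsilon$. Hence $(1+2\tau)(1+2\tau')=1$. Both factors are less than $1$, so both are negative, and we may assume $s>0>s'$.

The reflected point $(x,-s)\in\Sigma$ is not in the open ball, which gives $s+s'\ge0$. Likewise $(x',-s')$ gives $s+s'\le0$. So $s'=-s$ and $\tau=\tau'=-1$. The horizontal coordinates now give
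\[
x'-x=\varepsilon\nabla\varphi(x),\qquad x-x'=\varepsilon\nabla\varphi(x').
\]
If $\varepsilon\,\mathrm{Lip}(\nabla\varphi)<2$, subtraction yields $x=x'$, and then $\nabla\varphi(x)=0$. There are finitely many such bottlenecks. Half the squared length of the vertical chord over $x+u$ is $2\varepsilon\varphi(x+u)$, so
\[
H(u,u)=2\varepsilon\nabla^2\varphi(x)(u,u).
\]
This form is nonpositive and nonzero, so $\Lambda(X,X')>0$ by Theorem \ref{signs}(1). Hence $\Lambda(\Sigma)>0$.
\end{proof}

\appendix

\section{A Gaussian inequality}\label{appA}

Let $U,U'$ be independent standard Gaussian vectors in $\R^d$, and let $\|\cdot\|$ be the norm of $L^2(\gamma*\gamma)$. The Euclidean counterpart of $Q$ is obtained by taking $Y=U$ and $Z=U+U'$. Expanding the square shows that it equals
\[
Q_\infty(g)=\E\big(g(U+U')-g(U)-g(U')\big)^2.
\]
The next lemma rests on the classical Hermite computation of Gaussian maximal correlation (cf.\ \cite{DKS}).

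\begin{lemma}\label{hermite}
Let $g_1$ be the orthogonal projection of $g\in L^2(\gamma*\gamma)$ onto the linear functions $v\mapsto\langle a,v\rangle$. Then $Q_\infty(g)\ge c_d\|g-g_1\|^2$.
\end{lemma}

\begin{proof}
Write $g=\sum_{k\ge0}g_k$, where $g_k$ is the Hermite component of degree $k$ for the law of $U+U'$. Let $g_*=\sum_{k\ge2}g_k$. The functions $\E[g_k(U+U')\mid U]$ are mutually orthogonal, with squared norms $2^{-k}\|g_k\|^2$. So the squared distance from $g(U+U')$ to the space of sums $a(U)+b(U')$ is $\sum_{k\ge2}(1-2^{1-k})\|g_k\|^2$. Hence $Q_\infty(g)\ge\frac12\|g_*\|^2$.

Since $\gamma\le2^{d/2}\gamma*\gamma$, the seminorm $Q_\infty^{1/2}$ is bounded by $C\|\cdot\|$. It vanishes on $g_1$ and equals $|g_0|$ on the constant $g_0$. Thus
\[
|g_0|\le Q_\infty(g)^{1/2}+C\|g_*\|\le CQ_\infty(g)^{1/2}. \qedhere
\]
\end{proof}

\section{A function with semidefinite critical points}\label{appB}

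\begin{lemma}\label{profile}
Let $D\subset\R^2$ be a bounded smooth domain. There is $\varphi\in C^\infty(\overline D)$, positive in $D$, with $\varphi=0$ and $\nabla\varphi\ne0$ on $\partial D$, which has finitely many critical points and has a nonpositive, nonzero Hessian at each of them.
\end{lemma}

\begin{proof}
Solve $\Delta\varphi=-1$ with zero boundary values. Then $\varphi>0$ in $D$, and $\nabla\varphi\ne0$ on $\partial D$ by Hopf's lemma. After a small perturbation supported in $D$, the function is Morse and still strictly superharmonic. Its critical points are therefore maxima and saddles.

Near a saddle, choose coordinates in which $\varphi=\varphi_0+\alpha^2-\beta^2$. Replace $\varphi$ there by
\[
\varphi_0+(1-\chi(\beta))\alpha^2+\chi(\beta)\sigma(\alpha)-\beta^2.
\]
Here $0\le\chi\le1$ is a cutoff with small support, equal to $1$ near $0$. The smooth function $\sigma$ equals $\alpha^2$ outside a small interval, satisfies $\sigma(0)=\sigma''(0)=0$, and has $\alpha\sigma'(\alpha)>0$ for $\alpha\ne0$. The new function is still positive. Its $\alpha$-derivative vanishes only when $\alpha=0$, and there its $\beta$-derivative is $-2\beta$. So the origin remains the only critical point in the chart, and the Hessian there is $\mathrm{diag}(0,-2)$.
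\end{proof}

\end{document}
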